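# MULTIPLIER RULES AT ALL SCALES ALONG A PATH FOR SUBSMOOTH SET-VALUED VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local weak minimizers of cone-constrained set-valued vector optimization problems in Banach spaces. Suppose that the epigraphs of the data are directionally subsmooth and that a covering condition holds, which is automatic in finite dimensions. We show that each path in a critical direction with a nonempty linearization carries one nonzero multiplier that is valid at all scales: asymptotic, parabolic and of higher order. Neither convexity of the derivative images nor derivability is assumed, and the constraint cone may have empty interior. The objective multiplier is nonzero under a Kurcyusz–Robinson–Zowe type condition. If the data are also finite-dimensional and semialgebraic, one multiplier serves all straight paths in the given direction. For solid pointed constraint cones, we also determine exactly when Tung's rules for asymptotic contingent epiderivatives hold. They fail for some cones, because the envelope-like effect occurs at the asymptotic scale too.

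**Mathematics Subject Classification.** 90C46, 90C29, 90C48, 49J53.

*Keywords.* Set-valued optimization, asymptotic epiderivative, Karush–Kuhn–Tucker multiplier, envelope-like effect, subsmooth set.

## 1. INTRODUCTION

A second-order optimality condition examines a problem at points $x_0+tu+sx$, where $u$ is a critical direction and $s=o(t)$. The classical choice is the parabolic scale $s=t^2/2$. At this scale Kawasaki [15] found the envelope-like effect, a curvature term contributed by the constraint set; see also [3, 6]. Since parabolic tangent sets can be empty, Penot [22] introduced the asymptotic second-order tangent cone, which collects the scales $t^2\ll s\ll t$.

For single-valued differentiable data and convex constraint sets in Banach spaces, Gfrerer [11, 12] obtained second-order conditions that include degenerate cases. Gfrerer *et al.* [13] and Ouyang *et al.* [20] treated arbitrary closed constraint sets, for $C^2$ data in finite dimensions. Under directional metric subregularity, [20] gives one multiplier for the parabolic scale and one for the asymptotic scale, both through lower generalized support functions.

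For set-valued problems, second-order Karush–Kuhn–Tucker (KKT) rules with the envelope-like effect appear in [16, 17]. Higher-order rules under Hölder metric subregularity are given in [2, 18], and rules with radial derivatives in [23]. In [10], convexity is avoided by replacing linear multipliers with convex processes. Our starting point is the paper of Tung [25], whose Theorems 4.2 and 4.3 are multiplier rules for asymptotic contingent epiderivatives. Both assume a solid constraint cone and a convex derivative image. The second, which separates the objective from the constraint, also assumes that the objective has the Aubin property and an asymptotically derivable epigraph.

Our main result is Theorem 4.4. For directionally subsmooth epigraphs, under a covering condition, it gives a single multiplier for all scales $s=o(t)$ along a given path, with the envelope term of each scale. In finite dimensions the covering condition is automatic, so none of the four assumptions just listed is needed. Subsmooth data include sums of a $C^1$ map and a map with closed convex epigraph. For semialgebraic subsmooth data the multiplier is independent of the straight path. For arbitrary maps, under a stronger covering condition, the theorem gives a multiplier for every convex family of derivative values. If the objective has the Aubin property, directional metric subregularity can replace the covering conditions.

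This also settles the range of validity of the rules in [25]. For a solid pointed cone $D$, they hold for all data if and only if $\operatorname{dist}(z_0+tw,-D)=O(t^2)$, where $z_0$ is the constraint value and $w$ the constraint direction (Theorem 5.1). This hypothesis is absent from [25].

Several ingredients are known. Deriving multipliers from a failure of openness, or from Ekeland's principle, follows [11, 27]. Tangent sets attached to a sequence occur in [3, 21], and multipliers attached to convex subsets in [3, 6]. Our covering condition is modelled on the compactness conditions of [4, 14]. The step that we believe to be new is Lemma 3.3, a Lagrangian inequality whose error is proportional to the distance from a centre that need not lie in the epigraphs. Our results do not contain those of [13, 20] for arbitrary closed sets.

Section 2 fixes notation and discusses subsmoothness. Section 3 proves separation results for tangent sets along a path. Section 4 contains the multiplier rule, examples and a converse. Section 5 applies the rule to asymptotic contingent epiderivatives.

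## 2. PRELIMINARIES

All spaces are real Banach spaces, and products carry the sum norm. We write $B(p,r)$ for an open ball and $\mathbb B_E$ for the closed unit ball of $E$. The contingent cone is denoted by $T(M,p)$, the normal cone of a convex set by $N(M,p)$, and the positive dual of a cone $C$ by $C^*$. For sets $M_n$, the lower limit $\operatorname{Li}M_n$ consists of the limits of sequences with $\xi_n\in M_n$ for all large $n$. Clarke's directional derivative and subdifferential [5] are denoted by $\varphi^\circ$ and $\partial\varphi$.

Let $\Phi:X\rightrightarrows Y$, possibly with empty values, and let $C\subseteq Y$ be a closed convex cone. Put $\Phi_+(x):=\Phi(x)+C$, and let $\operatorname{epi}\Phi$ be the graph of $\Phi_+$. We say that $\Phi_+$ is *Aubin* at $(x_0,y_0)$ with constant $L$ if, for some neighborhoods $U$ of $x_0$ and $V$ of $y_0$,
$$\Phi_+(x)\cap V\subseteq\Phi_+(x')+L\|x-x'\|\mathbb B_Y\qquad(x,x'\in U).$$

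**Definition 2.1** (see [22, 25]). Consider the sets $\operatorname{Li}\,(M-p_0-t_ne)/s_n$, where $s_n=\frac12t_nr_n$, $(t_n,r_n)\downarrow(0,0)$ and $t_n/r_n\downarrow0$. Their union is $T''(M,p_0,e)$ and their intersection is $A''(M,p_0,e)$. If these coincide, $M$ is *asymptotically derivable*. For pointed $C$, the *asymptotic contingent epiderivative* $D''_g\Phi(x)$ at $(x_0,y_0)$ in direction $(u,v)$ is the set of $C$-minimal elements of
$$\{y\mid(x,y)\in T''(\operatorname{epi}\Phi,(x_0,y_0),(u,v))\}.$$

Given a point $p_0$ and a direction $e$, put $V_t^\delta:=B(p_0+te,\delta t)$.

**Definition 2.2.** A set $M$ is *subsmooth at $p_0\in M$ in direction $e$* if it is closed and there is a function $\varphi$, Lipschitz near $p_0$, with the following property. For each $\varepsilon>0$ there is $\delta>0$ such that, for $0<t<\delta$ and $p,p'\in M\cap V_t^\delta$,
$$\varphi(p)=0,\qquad \operatorname{dist}(\cdot,M)\le\varphi\ \text{ near }p,\qquad\varphi^\circ(p;p'-p)\le\varepsilon\|p'-p\|.\tag{2.1}$$

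The property for $e=0$ implies it for every $e$. For $e=0$ and $\varphi=\operatorname{dist}(\cdot,M)$ it is metric subsmoothness [24]. It is therefore satisfied by the subsmooth sets of [1] and, in $\mathbb R^n$, by the super-regular sets of [19], which include prox-regular sets (see [7]). We use only the following criteria.

**Proposition 2.3.**

(i) *A finite product of directionally subsmooth sets is subsmooth in the product direction.*

(ii) *Let $M=h^{-1}(K)$, with $h$ of class $C^1$ and $K$ closed and convex. If $\operatorname{dist}(\cdot,M)\le\mu\operatorname{dist}(h(\cdot),K)$ near $p_0\in M$, then $M$ is subsmooth at $p_0$ in every direction. This applies to closed convex sets, and to $\operatorname{epi}(f+\Psi)$ when $f$ is $C^1$ and $\operatorname{epi}\Psi$ is closed and convex.*

*Proof.* (i) Add the functions $\varphi$ of the factors.

(ii) Put $\varphi:=\mu\operatorname{dist}(h(\cdot),K)$ and fix $\varepsilon>0$. For $p,p'\in M$ near $p_0$, $a$ near $p$ and small $\tau>0$, strict differentiability gives
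$$\|h(a+\tau(p'-p))-(1-\tau)h(a)-\tau h(p')\|\le2\varepsilon\tau\|p'-p\|+\tau\|h(a)-h(p)\|.$$
Since $\operatorname{dist}(\cdot,K)$ is convex and $h(p')\in K$, the difference $\varphi(a+\tau(p'-p))-\varphi(a)$ is at most $\mu$ times the right-hand side. Hence $\varphi^\circ(p;p'-p)\le2\mu\varepsilon\|p'-p\|$. For the two special cases, take for $h$ the identity and the diffeomorphism $(x,y)\mapsto(x,y-f(x))$, respectively. $\square$

## 3. TANGENT SETS ALONG A PATH

A *system* consists of a linear operator $\mathcal A:E\to W$ with $\|\mathcal A\|\le1$, a set $S\subseteq E$, a point $p_0\in S\cap\ker\mathcal A$ and a direction $e\in\ker\mathcal A$.

**Definition 3.1.** A *path* is a sequence $\pi=(t_n,q_n)$ with $t_n\to0^+$, $q_n\in\ker\mathcal A$ and $(q_n-p_0)/t_n\to e$. It is *straight* if $q_n=p_0+t_ne$. A *scale* for $\pi$ is a sequence $s=(s_n)$ with $s_n>0$ and $s_n/t_n\to0$. We set
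$$\Gamma_\pi:=\bigcup_s\mathcal A\Big(\operatorname{Li}\frac{S-q_n}{s_n}\Big),\qquad\Gamma^{\rm str}:=\bigcup_{\pi\text{ straight}}\Gamma_\pi,\qquad\Gamma:=\bigcup_\pi\Gamma_\pi.$$

**Definition 3.2.** The system is *extremal* if, for some $\delta>0$,
$$0\notin\operatorname{int}\mathcal A(S\cap V_t^\delta)\qquad(0<t<\delta).$$
It satisfies the *covering condition* (CC) if there are $\kappa,\delta>0$ and a compact set $Q\subseteq W$ such that
$$\tau\mathbb B_W\subseteq\mathcal A\big((S-p)\cap\kappa\tau\mathbb B_E\big)+\tau Q$$
whenever $0<t<\delta$, $p\in S\cap V_t^\delta$ and $0<\tau<\delta t$.

Both properties persist when $\delta$ decreases. If $\dim W<\infty$, then (CC) holds with $Q=\mathbb B_W$. Given $Q$, put
$$\Lambda:=\Big\{\lambda\in\mathbb B_{W^*}\ \Big|\ \max_{k\in Q}|\langle\lambda,k\rangle|\ge\tfrac12\Big\}.$$
Bounded weak\* convergent nets converge uniformly on compact sets. So $\Lambda$ is weak\* compact, and $0\notin\Lambda$.

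**Lemma 3.3.** *Let the system be extremal and satisfy (CC), and let $S$ be subsmooth at $p_0$ in direction $e$. For each $\varepsilon>0$ there is $\delta>0$ with the following property. If $0<t<\delta$, $q\in V_t^\delta\cap\ker\mathcal A$ and $S\cap V_t^\delta\neq\emptyset$, then some $\lambda\in\Lambda$ satisfies*
$$\langle\lambda,\mathcal Ap\rangle\ge-\varepsilon\|p-q\|\qquad\text{for all }p\in S\cap V_t^\delta.\tag{3.1}$$

*Proof.* Let $\eta:=\min\{\varepsilon/2,1,1/(4\kappa)\}$. Choose $\delta_1$ that works for extremality, for (CC), and for (2.1) with $\eta/6$ in place of $\varepsilon$. Put $\delta:=\delta_1/(1+5/\eta)$. Fix $t,q$ as in the statement and $p_1\in S\cap V_t^\delta$.

By extremality there are points $h\notin\mathcal A(S\cap V_t^{\delta_1})$ of arbitrarily small norm. Take one with $\|h\|\le\delta t$, and define
$$f(p):=\|\mathcal Ap-h\|+\eta\|p-q\|.$$
Since $\mathcal Aq=0$ and $\|p_1-q\|<2\delta t$, we have $f(p_1)\le5\delta t$. Ekeland's principle [9] gives $\bar p\in S$ with $f(\bar p)\le f(p_1)$ that minimizes $f+\frac\eta2\|\cdot-\bar p\|$ over $S$. Then $\|\bar p-q\|\le5\delta t/\eta$. Hence $\bar p\in V_t^{\delta_1}$, and so $\mathcal A\bar p\ne h$.

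The minimized function is $3$-Lipschitz. By exact penalization ([5], Prop. 2.4.3) and (2.1), $\bar p$ is an unconstrained local minimizer of $f+\frac\eta2\|\cdot-\bar p\|+3\varphi$. Clarke's sum rule yields
$$0=\mathcal A^*\lambda+\eta a^*+\tfrac\eta2b^*+3\zeta^*,$$
where $\zeta^*\in\partial\varphi(\bar p)$, $\|a^*\|\le1$, $\|b^*\|\le1$, and
$$\|\lambda\|=1,\qquad\langle\lambda,\mathcal A\bar p-h\rangle=\|\mathcal A\bar p-h\|,\qquad\langle a^*,\bar p-q\rangle=\|\bar p-q\|.$$
By (2.1), every $p\in S\cap V_t^{\delta_1}$ satisfies
$$\langle\lambda,\mathcal A(p-\bar p)\rangle\ge-\eta\langle a^*,p-\bar p\rangle-\eta\|p-\bar p\|.\tag{3.2}$$
We also have
$$\langle a^*,p-\bar p\rangle\le\|p-q\|-\|\bar p-q\|,\qquad\|p-\bar p\|\le\|p-q\|+\|\bar p-q\|.$$
When these are inserted in (3.2), the terms $\|\bar p-q\|$ cancel. As $\langle\lambda,\mathcal A\bar p\rangle\ge-\|h\|$, we obtain
$$\langle\lambda,\mathcal Ap\rangle\ge-2\eta\|p-q\|-\|h\|\qquad(p\in S\cap V_t^{\delta_1}).\tag{3.3}$$

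Next we show that $\lambda\in\Lambda$. Take $\tau\in(0,\delta_1t)$ with $\bar p+\kappa\tau\mathbb B_E\subseteq V_t^{\delta_1}$. For $b\in\mathbb B_W$, (CC) gives $\tau b=\mathcal A(p-\bar p)+\tau k$ with $p\in S$, $\|p-\bar p\|\le\kappa\tau$ and $k\in Q$. By (3.2),
$$\langle\lambda,b\rangle\ge-2\eta\kappa-\max_Q|\lambda|.$$
The infimum of the left-hand side over $b$ is $-1$, so $\max_Q|\lambda|\ge1-2\eta\kappa\ge\frac12$.

Finally, keep $t$ and $q$ fixed and let $h\to0$. By (3.3), any weak\* cluster point of the corresponding functionals satisfies (3.1), and it lies in $\Lambda$. $\square$

Inequality (3.1) has no additive error, so it can be divided by any scale.

**Proposition 3.4.** *Let the system be extremal and satisfy (CC), and let $\mathcal K\subseteq W$ be nonempty. Some $\lambda\in W^*\setminus\{0\}$ is nonnegative on $\mathcal K$ in each of the following cases:*

(i) *$S$ is subsmooth at $p_0$ in direction $e$, and $\mathcal K=\Gamma_\pi$ for a path $\pi$;*

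(ii) *$S$ is subsmooth at $p_0$ in direction $e$ and semialgebraic, $E$ and $W$ are finite-dimensional, and $\mathcal K=\Gamma^{\rm str}$;*

(iii) *$Q$ is a singleton, and $\mathcal K$ is a convex subset of $\Gamma$.*

*Proof.* (i) Fix $\varepsilon>0$ and take $\delta$ from Lemma 3.3. Since $\Gamma_\pi\ne\emptyset$, we have $\operatorname{dist}(q_n,S)=o(t_n)$. So the lemma applies to $(t_n,q_n)$ for large $n$ and gives $\lambda_n\in\Lambda$. Let $\lambda^\varepsilon\in\Lambda$ be a weak\* cluster point of $(\lambda_n)$.

Let $s$ be any scale, and let $q_n+s_n\xi_n\in S$ with $\xi_n\to\xi$. These points lie in $V_{t_n}^\delta$ for large $n$, so $\langle\lambda_n,\mathcal A\xi_n\rangle\ge-\varepsilon\|\xi_n\|$. Therefore
$$\langle\lambda^\varepsilon,\mathcal A\xi\rangle\ge-\varepsilon\|\xi\|.\tag{3.4}$$
The functional $\lambda^\varepsilon$ depends on neither $s$ nor $\xi$. Any cluster point $\lambda\in\Lambda$ of $\lambda^\varepsilon$ as $\varepsilon\to0$ is thus nonnegative on $\Gamma_\pi$.

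(ii) We may use semialgebraic norms with $\|\mathcal A\|\le1$, and $Q=\mathbb B_W$. Fix $\varepsilon$ and $\delta$ as above. The pairs $(t,\lambda)\in(0,\delta)\times\Lambda$ satisfying (3.1) with $q=p_0+te$ form a semialgebraic set. Its fibre over each $t$ is nonempty, by the lemma or because (3.1) is vacuous. Hence it has a semialgebraic selection $\lambda(t)$, which, being bounded, has a limit $\lambda^\varepsilon\in\Lambda$ as $t\downarrow0$ ([26], Chaps. 3 and 6). Now (3.4) holds for every straight path and every scale, and we conclude as in (i).

(iii) Write $Q=\{-h_0\}$, and consider the open convex set $O:=\bigcup_{\alpha>0}\alpha B(h_0,1)$. We claim that $\Gamma\cap(-O)=\emptyset$. Otherwise there are a path, a scale and points $p_n=q_n+s_n\xi_n\in S$ with
$$\mathcal A\xi_n\to-\alpha(h_0+b),\qquad\alpha>0,\quad\|b\|<1.$$
Let $\delta$ work for both parts of Definition 3.2. Choose $h_n\notin\mathcal A(S\cap V_{t_n}^\delta)$ with $h_n/s_n\to0$. For large $n$ we have $h_n-\mathcal Ap_n\in\alpha s_n(h_0+\mathbb B_W)$. Applying (CC) with $\tau=\alpha s_n$ gives $p_n'\in S$ with $\mathcal Ap_n'=h_n$ and $\|p_n'-p_n\|\le\kappa\alpha s_n$. But then $p_n'\in V_{t_n}^\delta$ for large $n$, a contradiction.

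Separating $\mathcal K$ from $-O$ gives $\lambda\ne0$ with $\inf_{\mathcal K}\lambda\ge\sup_{-O}\lambda\ge0$. $\square$

## 4. KKT MULTIPLIERS AT ALL SCALES

Let $C\subseteq Y$, $C\neq Y$, be a pointed closed convex cone with nonempty interior, and fix $c_0$ with $c_0+\mathbb B_Y\subseteq C$. Let $D\subseteq Z$ be any closed convex cone. For $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$, consider
$$({\rm P})\qquad\operatorname{Min}_CF(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset.$$
The feasible set is $\Omega=\{x\mid0\in G_+(x)\}$. A pair $(x_0,y_0)$ with $x_0\in\Omega$ and $y_0\in F(x_0)$ is a *local weak minimizer* if $F(\Omega\cap U)$ does not meet $y_0-\operatorname{int}C$ for some neighborhood $U$ of $x_0$.

Fix $x_0\in\Omega$, $y_0\in F(x_0)$ and $z_0\in G_+(x_0)\cap(-D)$, and put $D(z_0):=\operatorname{cone}(D+z_0)$. Fix also a *critical direction*, by which we mean a triple $(u,v,w)$ with $u\in X$, $v\in-C$ and $w\in T(-D,z_0)$. The Aubin property and subsmoothness always refer to the points $(x_0,y_0)$, $(x_0,z_0)$ and the directions $(u,v)$, $(u,w)$.

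We associate with (P) the system given by $W:=X\times Y\times Z$ and
$$S:=\operatorname{epi}F\times\operatorname{epi}G\times(y_0-C)\times(-D),\qquad\mathcal A(x,y,x',z,k,d):=(x'-x,\,y-k,\,z-d),$$
$$p_0:=(x_0,y_0,x_0,z_0,y_0,z_0),\qquad e:=(u,v,u,w,v,w).$$
A path of this system amounts to sequences $t_n\to0^+$ and $(u_n,v_n,w_n)\to(u,v,w)$.

**Definition 4.1.** The *epiderivatives along $\pi$ at scale $s$* are defined by
$$\operatorname{gph}D_{\pi,s}F:=\operatorname{Li}\frac{\operatorname{epi}F-(x_0+t_nu_n,\,y_0+t_nv_n)}{s_n},$$
$$\operatorname{gph}D_{\pi,s}G:=\operatorname{Li}\frac{\operatorname{epi}G-(x_0+t_nu_n,\,z_0+t_nw_n)}{s_n}.$$
We also put
$$K^C_{\pi,s}:=\operatorname{Li}\frac{-C-t_nv_n}{s_n},\qquad K^D_{\pi,s}:=\operatorname{Li}\frac{-D-z_0-t_nw_n}{s_n}.$$
A *multiplier for* $\mathcal K\subseteq W$ is a triple $(x^*,c^*,d^*)\ne0$ that is nonnegative on $\mathcal K$ and satisfies
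$$c^*\in C^*,\qquad d^*\in N(-D,z_0),\qquad\langle c^*,v\rangle=\langle d^*,w\rangle=0.\tag{4.1}$$

Nonnegativity on $\Gamma_\pi$ means that
$$\langle c^*,y\rangle+\langle d^*,z\rangle\ \ge\ \langle x^*,x-x'\rangle+\sup_{k\in K^C_{\pi,s}}\langle c^*,k\rangle+\sup_{d\in K^D_{\pi,s}}\langle d^*,d\rangle\tag{4.2}$$
for every scale $s$ at which $K^C_{\pi,s}$ and $K^D_{\pi,s}$ are nonempty, and for all $y\in D_{\pi,s}F(x)$ and $z\in D_{\pi,s}G(x')$. On a straight path $0\in K^C_{\pi,s}$, so the first supremum may be omitted. There, $s_n=t_n^2/2$ gives a parabolic rule and $t_n^2\ll s_n\ll t_n$ gives asymptotic rules. Polynomial paths with $s_n=t_n^m$ give rules of order $m$.

If $F_+$ is Aubin with constant $L$, the choice of $c_0$ gives, for $x,x'$ near $x_0$ and $y$ near $y_0$,
$$y\in F_+(x)\ \Longrightarrow\ y+L\|x-x'\|c_0\in F_+(x').\tag{4.3}$$
Define the convex cones
$$R_0:=\{0\}\times(C+\mathbb R_+v)\times(D+\mathbb R_+z_0+\mathbb R_+w),\qquad R_F:=\{(x,y,0)\mid y\in L\|x\|c_0+C\}.$$
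Let $R:=R_0+R_F$ if $F_+$ is Aubin with constant $L$, and $R:=R_0$ otherwise.

**Lemma 4.2.** *Every path satisfies $\Gamma_\pi+R\subseteq\Gamma_\pi$. A triple that is nonnegative on $R$ satisfies (4.1) and, in the Aubin case, $\|x^*\|\le L\langle c^*,c_0\rangle$.*

*Proof.* Let $d\in K^D_{\pi,s}$, with $a_n:=z_0+t_nw_n+s_nd_n\in-D$ and $d_n\to d$. For $d'\in D$, $\alpha,\beta\ge0$ and large $n$,
$$a_n-s_n\Big(d'+\alpha a_n+\beta\frac{a_n-z_0}{t_n}\Big)=\Big(1-\alpha s_n-\frac{\beta s_n}{t_n}\Big)a_n+\frac{\beta s_n}{t_n}z_0-s_nd'\in-D.$$
Hence $d-(d'+\alpha z_0+\beta w)\in K^D_{\pi,s}$. The same argument applies to $K^C_{\pi,s}$, with $0$ in place of $z_0$. This handles $R_0$.

By (4.3), $y\in D_{\pi,s}F(x)$ implies $y+L\|x''\|c_0+C\subseteq D_{\pi,s}F(x-x'')$ for every $x''$. This handles $R_F$.

A triple that is nonnegative on $R_0$ has $c^*\in C^*$ and $d^*\in D^*$, and the numbers $\langle c^*,v\rangle$, $\langle d^*,z_0\rangle$, $\langle d^*,w\rangle$ are nonnegative. They vanish because $v\in-C$, $z_0\in-D$ and $w\in T(-D,z_0)$. Nonnegativity on $R_F$ gives the bound on $x^*$. $\square$

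**Proposition 4.3.** *Condition (CC) holds in each of the following cases.*

(i) *$\mathbb B_Z\subseteq D+Q_Z$ for a compact set $Q_Z$, and either $\dim X<\infty$ or one of $F_+,G_+$ is Aubin. If $\operatorname{int}D\ne\emptyset$ and one of the two maps is Aubin, $Q$ can be taken to be a singleton.*

(ii) *$F_+$ is Aubin, $G=g$ is a single-valued $C^1$ map, and $g'(x_0)X$ has finite codimension.*

*Proof.* Let $p=(x,y,x',z,k,d)\in S$ be near $p_0$, let $\tau$ be small, and let $b=(b_1,b_2,b_3)\in\mathbb B_W$.

(i) If $F_+$ is Aubin, replace $x$ by $x-\tau b_1$ and move $y$ by at most $L\tau$ so as to stay in $\operatorname{epi}F$. If $G_+$ is Aubin, replace instead $x'$ by $x'+\tau b_1$ and move $z$ similarly. In these cases put $Q_X:=\{0\}$. Otherwise make no move, and put $L:=0$ and $Q_X:=\mathbb B_X$.

The difference between $\tau b$ and the increment of $\mathcal Ap$ now lies in $\tau(Q_X\times(1+L)\mathbb B_Y\times(1+L)\mathbb B_Z)$. Recall that $\mathbb B_Y\subseteq C-c_0$ and $\mathbb B_Z\subseteq D+Q_Z$. Adding to $y$ and $z$ elements of $C$ and $D$ of norm $O(\tau)$ therefore brings this difference into $\tau Q$, where
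$$Q:=Q_X\times\{-(1+L)c_0\}\times(1+L)Q_Z.$$
If $D$ is solid, $Q_Z$ can be a singleton.

(ii) Choose a finite-dimensional subspace $Z_0$ with $g'(x_0)X+Z_0=Z$. Apply the Lyusternik–Graves theorem [8] to $(x,\zeta)\mapsto g(x)+\zeta$ on $X\times Z_0$. For a fixed $\kappa_0$, it gives
$$\tau b_3=g(x'')-g(x')+\zeta\quad\text{with}\quad\|x''-x'\|+\|\zeta\|\le\kappa_0\tau.$$
Replace $(x',z)$ by $(x'',z+g(x'')-g(x'))$ and $x$ by $x+x''-x'-\tau b_1$. Then adjust $y$ as in (i). This proves (CC) with $Q=\{0\}\times\{-(1+L+L\kappa_0)c_0\}\times\kappa_0\mathbb B_{Z_0}$. $\square$

As an alternative to (CC), we allow directional metric subregularity:

**(SR)** $F_+$ is Aubin, and there are $\mu,\delta>0$ such that $\operatorname{dist}(x,\Omega)\le\mu\operatorname{dist}(0,G_+(x))$ whenever $0<t<\delta$ and $x\in B(x_0+tu,\delta t)$.

**Theorem 4.4.** *Let $(x_0,y_0)$ be a local weak minimizer of (P), and assume (CC) or (SR). A nonempty set $\mathcal K$ has a multiplier in each of the following cases.*

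(i) *$\operatorname{epi}F$ and $\operatorname{epi}G$ are directionally subsmooth, and $\mathcal K=\Gamma_\pi$ for a path $\pi$.*

(ii) *Both epigraphs are directionally subsmooth, $X,Y,Z$ are finite-dimensional, $F,G,C,D$ are semialgebraic, and $\mathcal K=\Gamma^{\rm str}$.*

(iii) *$\mathcal K$ is a convex subset of $\Gamma$, and either (SR) holds or (CC) holds with a singleton $Q$.*

*The multiplier can be chosen with the following further properties.*

(a) *If $F_+$ is Aubin with constant $L$, then $\|x^*\|\le L\langle c^*,c_0\rangle$. In particular, $(c^*,d^*)\ne0$.*

(b) *Under (SR), $c^*\ne0$.*

(c) *We also have $c^*\ne0$ under the following Kurcyusz–Robinson–Zowe type condition: the convex cone generated by*
$$\{(x,z)\mid(x,y,z)\in\mathcal K\text{ for some }y\}\cup\big(\{0\}\times D(z_0)\big)$$
*is dense in $X\times Z$. If $F_+$ is Aubin, it suffices that the projection of this cone on $Z$ be dense.*

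*Proof.* Suppose first that (CC) holds, with $Q$ a singleton in case (iii). Let $p=(x,y,x',z,k,d)\in S$ satisfy $\mathcal Ap=(0,-\tau c_0,0)$ with $\tau>0$. Then $x=x'\in\Omega$ and $y\in F_+(x)\cap(y_0-\operatorname{int}C)$. This is impossible for $p$ near $p_0$, so the system is extremal.

By Lemma 4.2, $\mathcal K+R=\mathcal K$ in cases (i) and (ii), while $\mathcal K+R$ is a convex subset of $\Gamma$ in case (iii). Propositions 2.3 and 3.4 give a nonzero $\lambda=(x^*,c^*,d^*)$ that is nonnegative on $\mathcal K+R$. Since $\mathcal K\neq\emptyset$ and $R$ is a cone containing $0$, $\lambda$ is nonnegative on both $\mathcal K$ and $R$. By Lemma 4.2, it is a multiplier satisfying (a).

Now suppose that (SR) holds, and put $\ell:=L\max\{1,2\mu\}$. Let $p=(x,y,x',z,k,d)\in S\cap V_t^\delta$, with $0<t<\delta$ and $\delta$ small, and put $\rho:=\|x'-x\|+\|z-d\|$. Since $z-d\in G_+(x')$, there is $x''\in\Omega$ with $\|x''-x'\|\le2\mu\|z-d\|$; if $z=d$, take $x''=x'$. By (4.3), $y+\ell\rho c_0\in F_+(x'')$. Minimality and $k\in y_0-C$ now imply
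$$y-k+\ell\rho c_0\notin-\operatorname{int}C.\tag{4.4}$$
Consider the closed convex cone
$$\mathcal N:=\{(\nu_1,\nu_2,\nu_3)\in W\mid\nu_2\in\ell(\|\nu_1\|+\|\nu_3\|)c_0+C\},$$
which has $(0,c_0,0)$ as an interior point. In case (ii), define it with polyhedral norms that dominate the given ones, so that it is semialgebraic. Form the system with set $S\times\mathcal N$, operator $(p,\nu)\mapsto\mathcal Ap+\nu$, point $(p_0,0)$ and direction $(e,0)$.

By (4.4), $\mathcal Ap+\nu\ne(0,-\tau c_0,0)$ for $p$ as above, $\nu\in\mathcal N$ and $\tau>0$. So the new system is extremal. Choose $h_0$ with $h_0+\mathbb B_W\subseteq\mathcal N$. Moving $\nu$ alone verifies (CC) with $Q=\{-h_0\}$. Moreover, the set that Definition 3.1 attaches to the path $(t_n,(q_n,0))$ contains $\Gamma_\pi+\mathcal N$.

Proposition 3.4 therefore gives $\lambda\ne0$ that is nonnegative on $\mathcal K+R+\mathcal N$. As before, $\lambda$ is a multiplier satisfying (a). It is also nonnegative on $\mathcal N$, hence positive at $(0,c_0,0)$. This proves (b).

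Finally, if $c^*=0$, then $(x^*,d^*)$ is nonnegative on the cone in (c). Density forces $\lambda=0$, a contradiction. In the Aubin case $x^*=0$ already follows from (a), so only the projection on $Z$ is needed. $\square$

The next example excludes a candidate although $D$ is not solid, $F_+$ is not Aubin, and the constraint is not subregular.

**Example 4.5.** Let $X=\mathbb R^2$, $Y=Z=\mathbb R$, $C=\mathbb R_+$ and $D=\{0\}$. Put $F(x):=\{x_2\}$ if $x_2\ge-|x_1|^{3/2}$, and $F(x):=\emptyset$ otherwise. Put
$$G(x):=|x_2|^{5/4}+[-|x_1|^{3/2},\,|x_1|^{3/2}].$$
Take $(x_0,y_0,z_0)=0$, $u=(1,0)$ and $v=w=0$. The first-order rule holds with $(c^*,d^*)=(1,0)$. Subregularity fails along $(t,t^{11/10})$, since $\Omega=\{|x_2|\le|x_1|^{6/5}\}$.

Both epigraphs are subsmooth by Proposition 2.3(ii). For $F$, use the diffeomorphism $h=(x_1,x_2+|x_1|^{3/2},y-x_2)$. For $G$, use $h=(z-|x_2|^{5/4},|x_1|^{3/2})$ and $K=\{(a,b)\mid|a|\le b\}$; the error bound follows by moving $z$.

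On a straight path with $s_n=t_n^{3/2}$, we have $D_{\pi,s}F(x)=[x_2,\infty)$ for $x_2\ge-1$, and $D_{\pi,s}G(x')=[-1,1]$ for all $x'$. Thus $\Gamma_\pi$ contains a neighborhood of $0$ and has no multiplier. By Theorem 4.4(i), $(x_0,y_0)$ is not a local weak minimizer.

The following examples show why the restrictions in Theorem 4.4 are needed.

**Example 4.6.** Let $X=Y=\mathbb R$, $C=\mathbb R_+$, $(x_0,y_0,z_0)=0$ and $v=w=0$.

(a) *The multiplier may depend on the path.* Let $Z=\mathbb R$, $D=\mathbb R_+$ and $u=1$. With $\sigma:=\sin\ln|x|$, consider the $C^1$ functions
$$F(x):=|x|^{3/2}\sigma(2-\sigma),\qquad G(x):=-|x|^{3/2}\sigma(2+\sigma),\qquad F(0)=G(0):=0.$$
Feasibility of $x\neq0$ forces $\sigma\ge0$, so $0$ is a minimizer. Taking $\sin\ln t_n=\pm1$ and $s_n=t_n^{3/2}$ shows that $\Gamma^{\rm str}$ contains $X\times\{(1,-3),(-3,1)\}$. This set has no multiplier. Hence semialgebraicity cannot be dropped from (ii), nor convexity from (iii).

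(b) *Convexity cannot replace subsmoothness.* Let $Z=\mathbb R$, $D=\{0\}$, $u=1$, $F(x):=\{-|x|^{3/2}\}$ and $G(x):=\{z\mid|z|\ge|x|^3\}$. Then $\Omega=\{0\}$ and (CC) holds. But the positive multiples of the scale $t_n^{3/2}$ give $\Gamma_\pi=W$ on every straight path. This also shows that an arbitrary compact $Q$ does not suffice in (iii).

(c) *In infinite dimensions, (CC) and (SR) cannot both be omitted.* We use the familiar Hilbert cube construction. Let $Z=\ell^2$, $D=\{0\}$, $u=0$, $H:=\{z\mid|z_j|\le j^{-2}\text{ for all }j\}$ and $a:=(1/j)_j$. Put $F(x):=\{-x\}$ and $G(x):=H-xa$. Both epigraphs are closed and convex, and $\Omega=\{0\}$. Since $\operatorname{cone}H$ is dense, $\Gamma_\pi=W$ on every straight path.

When curved paths are admitted, the rule also has a simple converse.

**Theorem 4.7.** *Take $z_0=0$ and $(u,v,w)=0$. Assume (SR), and let both epigraphs be subsmooth in direction $0$. Then $(x_0,y_0)$ is a local weak minimizer of (P) if and only if every nonempty $\Gamma_\pi$ has a multiplier with $c^*\ne0$.*

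*Proof.* Necessity is contained in Theorem 4.4. If $(x_0,y_0)$ is not a local weak minimizer, there are $x_n\in\Omega$ with $x_n\to x_0$, and $s_n\to0^+$, such that $y_0-s_nc_0\in F_+(x_n)$. Put
$$t_n:=(\|x_n-x_0\|+s_n)^{1/2},\qquad(u_n,v_n,w_n):=\big((x_n-x_0)/t_n,\,0,\,0\big).$$
This is a path with scale $s$. Since $0\in G_+(x_n)$, we get $(0,-c_0,0)\in\Gamma_\pi$. Every multiplier for $\Gamma_\pi$ then has $\langle c^*,c_0\rangle\le0$, and so $c^*=0$. $\square$

## 5. APPLICATIONS TO ASYMPTOTIC CONTINGENT EPIDERIVATIVES

In this section $D$ is pointed, $(x_0,y_0)$ is a local weak minimizer, and $z_0\in G(x_0)\cap(-D)$. Write $(F,G)(x):=F(x)\times G(x)$. As in [25], the critical direction is also required to satisfy $v\in-\operatorname{bd}C$ and $(u,v,w)\in T(\operatorname{epi}(F,G),(x_0,y_0,z_0))$. We consider two settings.

**(J)** $\mathcal M:=D''_g(F,G)(X)$.

**(S)** $\mathcal M:=\bigcup_xD''_gF(x)\times D''_gG(x)$, where $F_+$ is Aubin and $\operatorname{epi}F$ is asymptotically derivable.

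Theorems 4.2 and 4.3 of [25] concern (J) and (S), respectively. For solid $D$ and convex $\mathcal M$, they assert the existence of $(c^*,d^*)\ne0$ satisfying (4.1) and
$$\langle c^*,y\rangle+\langle d^*,z\rangle\ge0\qquad\text{for all }(y,z)\in\mathcal M.\tag{5.1}$$
Their validity depends on the condition
$$\operatorname{dist}(z_0+tw,-D)=O(t^2)\qquad(t\downarrow0).\tag{5.2}$$

**Theorem 5.1.**

(i) *Assume (5.2). If $D$ is solid and $\mathcal M$ is convex, such a pair $(c^*,d^*)$ exists in both settings.*

(ii) *Assume (5.2), and let the data be finite-dimensional and semialgebraic. Let $\operatorname{epi}(F,G)$ in (J), or $\operatorname{epi}F$ and $\operatorname{epi}G$ in (S), be directionally subsmooth. Then such a pair exists, whether or not $D$ is solid or $\mathcal M$ is convex.*

(iii) *Let $D$ be solid, and let $z_0\in-D$ and $w\in T(-D,z_0)$ violate (5.2). Then there is a problem with $X=\mathbb R^2$, $Y=\mathbb R$, linear $F$ and nonempty-valued $G$ that fits both settings, has convex $\mathcal M$, and admits no such pair.*

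*In (i) and (ii), $c^*\ne0$ whenever $\{z\mid(y,z)\in\mathcal M\}+D(z_0)$ is dense in $Z$.*

*Proof.* (i), (ii). Consider (S) first. Let $y\in D''_gF(x)$ and $z\in D''_gG(x)$. Then $z\in D_{\pi,s}G(x)$ for a straight path and a scale as in Definition 2.1. Derivability gives $y\in D_{\pi,s}F(x)$. We have $0\in K^C_{\pi,s}$, and (5.2) gives $0\in K^D_{\pi,s}$. Hence $\{0\}\times\mathcal M\subseteq\Gamma^{\rm str}$.

Also $0\in\Gamma^{\rm str}$. Indeed, tangency of $(u,v,w)$ provides a straight path with $\operatorname{dist}(q_n,S)=o(t_n)$, and we can choose a scale with $\operatorname{dist}(q_n,S)=o(s_n)$.

For (i), apply Proposition 4.3(i) and Theorem 4.4(iii) to $\{0\}\times\mathcal M$, or to $\{0\}$ if $\mathcal M$ is empty. For (ii), apply Theorem 4.4(ii). Properties (a) and (c) give the nontriviality statements.

To treat (J), work on $X\times Y$ with $\tilde F(x,y):=\{y\}$. Put $\tilde G(x,y):=G(x)$ if $y\in F_+(x)$, and $\tilde G(x,y):=\emptyset$ otherwise. Then $((x_0,y_0),y_0)$ is a local weak minimizer, $\tilde F$ is linear, and $\operatorname{epi}\tilde G=\operatorname{epi}(F,G)$. Use the direction $((u,v),v,w)$. Each $(y,z)\in D_g''(F,G)(x)$ satisfies $z\in D_{\pi,s}\tilde G(x,y)$ and $y\in D_{\pi,s}\tilde F(x,y)$ for some straight path and asymptotic scale. The preceding argument now applies.

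(iii) Put $\rho(t):=\operatorname{dist}(z_0+tw,-D)$, and choose $t_n\downarrow0$ with $\rho(t_n)>0$ and $\rho(t_n)/t_n^2\to\infty$. Fix $z_1\in\operatorname{int}D$, and let
$$\eta_n:=\frac{\rho(t_n)}{2\|z_1\|},\qquad\Sigma:=\{0\}\cup\bigcup_n\big(\{t_n\}\times[-\eta_n,\eta_n]\big).$$
Take $C=\mathbb R_+$ and $F(x):=\{x_2\}$. Put $G(x):=\{z_0+x_1w+x_2z_1\}$ on $\Sigma$, and $G(x):=\{z_1\}$ elsewhere. Then $\Omega=\{0\}$, so $(0,0)$ is a minimizer. The direction given by $u=(1,0)$, $v=0$ and $w$ meets the requirements of this section.

Since $z_0\notin z_1+D$, only points over $\Sigma$ belong to $\operatorname{epi}G$ near $(0,z_0)$. It follows that
$$T''(\operatorname{epi}G,(0,z_0),(u,w))\subseteq\{(x,z)\mid z\in x_1w+x_2z_1+D\}.$$
For the reverse inclusion, fix $x$ and put $s_n:=t_n\sqrt{\eta_n}$ and $t_n':=t_n-s_nx_1$. Then $t'_n/t_n\to1$, $t_n^2\ll s_n\ll t_n$ and $s_n\ll\eta_n$. Thus $t_n'u+s_nx=(t_n,s_nx_2)\in\Sigma$ for large $n$. A subsequence has the monotonicity required in Definition 2.1, so equality holds.

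Consequently $D''_gG(x)=\{x_1w+x_2z_1\}$. As $F$ is linear, in both settings
$$\mathcal M=\{(x_2,\,x_1w+x_2z_1)\mid x\in\mathbb R^2\}.$$
This subspace contains $(-1,-z_1)\in-\operatorname{int}(C\times D)$, so no nonzero pair in $C^*\times D^*$ satisfies (5.1). $\square$

**Remark 5.2.** (i) If $\rho(t):=\operatorname{dist}(p_0+te,M)$ is not $O(t^2)$, then $A''(M,p_0,e)=\emptyset$. To see this, take $\rho(t_n)/t_n^2\to\infty$ and $s_n=t_n\sqrt{\rho(t_n)}$. The proofs in [25] separate $\mathcal M$ from a product with a factor contained in $A''(-D,z_0,w)$, and this factor is empty when (5.2) fails.

(ii) Condition (5.2) holds for polyhedral cones. It can fail for the nonnegative cone of $C[0,1]$: for $z_0(\tau)=-\tau^3$ and $w(\tau)=\tau$, the distance is $2(t/3)^{3/2}$ for small $t$.

Our last example shows that the failure occurs even for semialgebraic data that are $C^1$ near the minimizer, and that (4.2) supplies the missing term.

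**Example 5.3.** Let $X=\mathbb R^2$, $Y=\mathbb R$, $C=\mathbb R_+$ and
$$-D:=\{(a,b,c)\in\mathbb R^3\mid(|a|^{3/2}+|b|^{3/2})^{2/3}\le c\}.$$
With $\theta(a):=\max\{1-|a|^{3/2},0\}^{2/3}$, put $F(x):=\{x_2\}$ and $G(x):=\{(x_1,\theta(x_1)-x_2,1)\}$. Feasibility forces $x_2\ge0$, so $x_0=0$ is a minimizer. Take $z_0=(0,1,1)$, $u=(1,0)$, $v=0$ and $w=(1,0,0)$. Then $N(-D,z_0)=\mathbb R_+(0,1,-1)$.

The difference quotients of $G$ along a straight path are
$$(x_1,-x_2-\beta_n,0)+o(1),\qquad\beta_n=\tfrac23t_n^{3/2}s_n^{-1}(1+o(1)).$$
Since $(0,1,0)\notin D$, only bounded sequences $\beta_n$ contribute to $T''$. Every limit $\beta\ge0$ is attained at an asymptotic scale. As $D$ meets the plane $c=0$ only at the origin,
$$D''_gG(x)=\{(x_1,-x_2-\beta,0)\mid\beta\ge0\}.$$
So $\mathcal M$ is convex and $D''_gG(X)+D(z_0)=\mathbb R^3$. With $d^*=\mu(0,1,-1)$ and $\mu\ge0$, inequality (5.1) reads
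$$c^*x_2-\mu(x_2+\beta)\ge0\qquad(x_2\in\mathbb R,\ \beta\ge0).$$
This forces $c^*=\mu=0$.

On the other hand, for $\beta>0$ and $s_n=2t_n^{3/2}/(3\beta)$ we have $K^D_{\pi,s}=\{d\mid d_2-d_3\le-\beta\}$. For $x^*=(0,1)$, $c^*=1$ and $d^*=(0,1,-1)$, the envelope term in (4.2) is $-\beta$, and (4.2) holds with equality at $y=x_2$, $z=(x_1',-x_2'-\beta,0)$. Thus the envelope-like effect does occur at an asymptotic scale.

## REFERENCES

[1] D. Aussel, A. Daniilidis and L. Thibault, Subsmooth sets: functional characterizations and related concepts. *Trans. Amer. Math. Soc.* **357** (2005) 1275–1301.

[2] N.X.D. Bao, P.Q. Khanh and N.M. Tung, Quasi-contingent derivatives and studies of higher-orders in nonsmooth optimization. *J. Global Optim.* **84** (2022) 205–228.

[3] J.F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems. Springer, New York (2000).

[4] J.M. Borwein and H.M. Strojwas, Tangential approximations. *Nonlinear Anal.* **9** (1985) 1347–1366.

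[5] F.H. Clarke, Optimization and Nonsmooth Analysis. Wiley, New York (1983).

[6] R. Cominetti, Metric regularity, tangent sets, and second-order optimality conditions. *Appl. Math. Optim.* **21** (1990) 265–287.

[7] A. Daniilidis, D.R. Luke and M.K. Tam, Characterizations of super-regularity and its variants. arXiv:1808.04978 (2018).

[8] A.L. Dontchev and R.T. Rockafellar, Implicit Functions and Solution Mappings. Springer (2009).

[9] I. Ekeland, On the variational principle. *J. Math. Anal. Appl.* **47** (1974) 324–353.

[10] F. García-Castaño and M.Á. Melguizo-Padial, Process-based Lagrange multipliers for nonconvex set-valued optimization. arXiv:2602.06186 (2026).

[11] H. Gfrerer, Second-order optimality conditions for scalar and vector optimization problems in Banach spaces. *SIAM J. Control Optim.* **45** (2006) 972–997.

[12] H. Gfrerer, Second-order necessary conditions for nonlinear optimization problems with abstract constraints: the degenerate case. *SIAM J. Optim.* **18** (2007) 589–612.

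[13] H. Gfrerer, J.J. Ye and J. Zhou, Second-order optimality conditions for nonconvex set-constrained optimization problems. *Math. Oper. Res.* **47** (2022) 2344–2365.

[14] A. Jourani and L. Thibault, Verifiable conditions for openness and regularity of multivalued mappings in Banach spaces. *Trans. Amer. Math. Soc.* **347** (1995) 1255–1268.

[15] H. Kawasaki, An envelope-like effect of infinitely many inequality constraints on second order necessary conditions for minimization problems. *Math. Program.* **41** (1988) 73–96.

[16] P.Q. Khanh and N.M. Tung, Second-order optimality conditions with the envelope-like effect for set-valued optimization. *J. Optim. Theory Appl.* **167** (2015) 68–90.

[17] P.Q. Khanh and N.M. Tung, Second-order conditions for open-cone minimizers and firm minimizers in set-valued optimization subject to mixed constraints. *J. Optim. Theory Appl.* **171** (2016) 45–69.

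[18] P.Q. Khanh and N.M. Tung, Higher-order Karush–Kuhn–Tucker conditions in nonsmooth optimization. *SIAM J. Optim.* **28** (2018) 820–848.

[19] A.S. Lewis, D.R. Luke and J. Malick, Local linear convergence for alternating and averaged nonconvex projections. *Found. Comput. Math.* **9** (2009) 485–513.

[20] W. Ouyang, J.J. Ye and B. Zhang, New second-order optimality conditions for directional optimality of a general set-constrained optimization problem. arXiv:2404.17696 (2024).

[21] J.P. Penot, Optimality conditions in mathematical programming and composite optimization. *Math. Program.* **67** (1994) 225–245.

[22] J.P. Penot, Second order conditions for optimization problems with constraints. *SIAM J. Control Optim.* **37** (1999) 303–318.

[23] T. Tang and G. Yu, Higher-order optimality conditions with separated derivatives and sensitivity analysis for set-valued optimization. *RAIRO-Oper. Res.* **58** (2024) 3049–3067.

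[24] L. Thibault, Subsmooth functions and sets. *Linear Nonlinear Anal.* **4** (2018) 157–269.

[25] N.M. Tung, Second-order efficient optimality conditions for set-valued vector optimization in terms of asymptotic contingent epiderivatives. *RAIRO-Oper. Res.* **55** (2021) 841–860.

[26] L. van den Dries, Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998).

[27] X.Y. Zheng and K.F. Ng, The Lagrange multiplier rule for multifunctions in Banach spaces. *SIAM J. Optim.* **17** (2006) 1154–1175.
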